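# A short proof for two polynomially solvable cases of the constant rank quadratic 0-1 programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\langle x,Ax\rangle+\langle c,x\rangle$ over $\{0,1\}^n$ for a symmetric matrix $A$ of constant rank. The problem is NP-hard, but Çela, Klinz and Meyer showed that two classes of instances can be solved in polynomial time. Each class is defined by strict inequalities on the entries of $A$, indexed by the edges of a hypergraph or graph whose stable sets are suitably restricted.

We give a short, self-contained proof of both results under their original hypotheses. Linear dependencies yield patterns that cannot occur in an optimal solution, and a dimension count shows that only polynomially many partial solutions avoid these patterns. One algorithm handles both classes and finds all optimal solutions.

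**Keywords:** quadratic 0-1 programming, constant rank matrix, special case, stable set, shattered set.

## 1 Introduction

**Problem statement.** Let $r$ be a constant, let $A=(a_{ij})$ be a symmetric real $n\times n$ matrix of rank at most $r$, and let $c\in\mathbb{R}^n$. Following Çela, Klinz and Meyer [5], we write CR-QP01 for the problem

$$\min_{x\in\{0,1\}^n} f(x)=\langle x,Ax\rangle+\langle c,x\rangle. \tag{1}$$

In [5] the objective is also given as $\langle\widetilde c,x\rangle+\sum_{\ell=1}^d\lambda_\ell(\beta_\ell+\langle u^\ell,x\rangle)^2$ with constant $d$. Expanding the squares and dropping the constant term gives (1) with $r=d$.

Throughout, $V=\{1,\dots,n\}$. A subset of $V$ is *stable* in a graph or hypergraph on $V$ if it contains no edge. Running times count arithmetic operations and comparisons. For rational data, our polynomial algorithms are also polynomial in the bit model.

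**Related results.** The CR-QP01 contains SUBSET SUM, so it is NP-hard even for $r=1$. Allemand, Fukuda, Liebling and Steiner [1] solved it in polynomial time for negative semidefinite $A$ and $c=0$. The main result of [5] is that the following two classes are polynomially solvable.

- **(C1)** The inequality $\sum_{i,j\in F}a_{ij}<0$ holds for every edge $F$ of a hypergraph with bounded edge size, stable sets of size $O(\log n)$, and polynomially many maximal stable sets.
- **(C2)** The inequality $a_{ii}+a_{jj}\pm2a_{ij}<0$ holds for every edge $\{i,j\}$ of a graph with signed edges, the sign being that of the edge. The positive edges form a graph with polynomially many maximal stable sets. Inside each of these sets, every orientation of the negative edges has polynomially many extensions to a total order.

Later work uses hyperplane arrangements for other constant rank problems. Ben-Ameur and Neto [4] treat $\pm1$ quadratic minimization with $O(\log n)$ positive diagonal entries. Hladík, Černý and Rada [10] treat continuous variables in a box. Del Pia [6] treats objectives that are affine in each of a fixed number of blocks of variables. We know of no proof for C1 and C2 other than the one in [5].

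**Our results.** We reprove the results for C1 and C2 (Theorems 1 and 2, numbered as in [5]) by a single argument. It shows that the number of stable sets is the only combinatorial quantity that has to be bounded, besides the number of edges. The bound is immediate for C1 and follows from a maximal matching for C2.

The tools are classical. Comparing an optimal solution with its neighbors is also the starting point of [5]. The choice of signs in Lemma 1 adapts the standard bound on the VC dimension of half-spaces (see Dudley [7]). Lemma 2 is Pajor's form [12] of the Sauer–Shelah lemma, and we include its known linear algebra proof [3, 9, 13] (see also [8, 11]). The Sauer–Shelah lemma has been used before to count solutions of constraint systems, for example in [2], and extending partial solutions one variable at a time is standard. Our contribution is to reduce C1 and C2 to these tools.

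**Organization of the paper.** Section 2 presents and analyzes the algorithm. Sections 3 and 4 apply it to C1 and C2. Section 5 compares the proof with the original one, and Section 6 returns to a question raised in [5].

## 2 General algorithmic framework

### 2.1 Moves and optimal solutions

A *move* is a nonzero vector $s\in\{-1,0,1\}^n$, and its *support* is $\{i:s_i\ne0\}$. The move is *concave* if $\langle s,As\rangle<0$. It is *applicable* at $x\in\{0,1\}^n$ if $x+s\in\{0,1\}^n$, that is, if

$$x_i=0\ \text{ whenever } s_i=1,\qquad x_i=1\ \text{ whenever } s_i=-1.$$

This condition prescribes one 0-1 pattern on the support of $s$. It therefore also makes sense for $x\in\{0,1\}^k$ when the support lies in $\{1,\dots,k\}$.

**Lemma 1** *Given concave moves $s^0,\dots,s^r$ with pairwise disjoint supports, one can find in $O(n^2)$ time signs $\varepsilon_0,\dots,\varepsilon_r\in\{-1,1\}$ such that the move $t=\sum_j\varepsilon_js^j$ is applicable at no optimal solution of (1).*

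**Proof.** The $r+1$ vectors $As^j$ are linearly dependent. By Gaussian elimination, find $\mu_0,\dots,\mu_r$, not all zero, such that $v=\sum_j\mu_js^j$ satisfies $Av=0$. Negating all $\mu_j$ if necessary, we may assume $\langle c,v\rangle\le0$. Choose the signs so that $\mu_j=\varepsilon_j|\mu_j|$.

Suppose that $t$ is applicable at an optimal solution $x$. Since the supports are disjoint, each move $\varepsilon_js^j$ is applicable at $x$. Optimality and concavity give

$$0\le f(x+\varepsilon_js^j)-f(x)=\langle 2Ax+c,\varepsilon_js^j\rangle+\langle s^j,As^j\rangle<\langle 2Ax+c,\varepsilon_js^j\rangle .$$

Multiplying by $|\mu_j|$ and summing over $j$, we obtain the contradiction

$$0<\langle 2Ax+c,v\rangle=2\langle x,Av\rangle+\langle c,v\rangle\le0. \qquad ∎$$

### 2.2 A generic algorithm

The algorithm receives $A$, $c$ and a set $M$ of concave moves.

**Algorithm $\mathcal{P}$**

1. For every $r+1$ moves of $M$ with pairwise disjoint supports, compute a move $t$ by Lemma 1 and call it *forbidden*.
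2. Let $X_0$ consist of the empty vector. For $k=1,\dots,n$, extend each member of $X_{k-1}$ by $x_k=0$ and by $x_k=1$. Let $X_k$ consist of those extensions at which no forbidden move with support in $\{1,\dots,k\}$ is applicable.
3. Return the members of $X_n$ with the smallest value of $f$.

By Lemma 1, no initial segment of an optimal solution is ever discarded. Hence the output is exactly the set of optimal solutions.

### 2.3 Size of the sets $X_k$

A set $T\subseteq\{1,\dots,k\}$ is *shattered* by $X\subseteq\{0,1\}^k$ if every vector in $\{0,1\}^T$ is the restriction of a member of $X$.

**Lemma 2** (Pajor) *Every $X\subseteq\{0,1\}^k$ shatters at least $|X|$ sets.*

**Proof.** The real functions on $X$ form a vector space of dimension $|X|$. It is spanned by the monomials $x_T=\prod_{i\in T}x_i$, because the indicator function of a point is a product of factors $x_i$ and $1-x_i$.

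If $T$ is not shattered, choose $b\in\{0,1\}^T$ that is the restriction of no member of $X$. Then $\prod_{i\in T}(x_i+b_i-1)$ vanishes on $X$. Expanding this product expresses $x_T$, as a function on $X$, through monomials of proper subsets of $T$. By induction on $|T|$, the monomials of the shattered sets span the space. ∎

**Proposition 1** *Let $M$ be a set of $m$ concave moves, and let $\sigma$ be the number of stable sets of the hypergraph on $V$ whose edges are their supports. For constant $r$, algorithm $\mathcal P$ finds all optimal solutions of (1) in $O\big(n^2(m+1)^{2r+1}\sigma\big)$ time.*

**Proof.** Let $T$ be shattered by $X_k$. Choose a maximal family of moves of $M$ whose supports are pairwise disjoint and contained in $T$.

If the family had $r+1$ or more members, Step 1 would have produced a forbidden move with support in $T$. As $T$ is shattered, this move would be applicable at a member of $X_k$, contrary to Step 2. So the family has at most $r$ members. By maximality, the part of $T$ outside their supports is stable.

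Thus $T$ is the union of at most $r$ supports and a stable set. There are at most $(m+1)^r\sigma$ such unions, and Lemma 2 gives

$$|X_k|\le(m+1)^r\sigma .$$

Step 1 computes at most $m^{r+1}$ forbidden moves in $O(n^2)$ time each. Each of the $n$ rounds of Step 2 tests at most $2(m+1)^r\sigma$ vectors against these moves, in $O(n)$ time per test. Step 3 takes $O(n^2)$ time per member of $X_n$. The time bound follows. ∎

The only numerical operations are matrix-vector products, inner products and Gaussian elimination on $r+1$ columns. For rational data, all numbers therefore have polynomial length.

**Corollary 1** *Let $r$ and $p\ge1$ be constants. Suppose that a hypergraph $H$ on $V$ has $\sigma(H)$ stable sets, and that each of its edges has size at most $p$ and is the support of a concave move. Then all optimal solutions of (1) can be found in $O\big(n^{p(2r+1)+2}\sigma(H)\big)$ time, even if $H$ is not given.*

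**Proof.** There are fewer than $(2n+1)^p$ moves with support of size at most $p$. Test them all, and let $M$ consist of the concave ones. Every edge of $H$ is the support of a member of $M$, so Proposition 1 applies with $\sigma\le\sigma(H)$. ∎

## 3 Polynomial solvability of special case C1

Let $H=(V,E_H)$ be a hypergraph. Case C1 concerns the matrices with

$$\sum_{i,j\in F}a_{ij}<0\qquad\text{for all }F\in E_H. \tag{2}$$

**Theorem 1** *Suppose that*

*(a) the edges of $H$ have size bounded by a constant,*

*(b) every stable set of $H$ has size $O(\log n)$, and*

*(c) $H$ has polynomially many maximal stable sets.*

*Then the instances of the CR-QP01 that satisfy (2) can be solved in polynomial time.*

**Proof.** By (2), the incidence vector of each edge is a concave move. If $H$ has $N$ maximal stable sets, each of size at most $\alpha$, then $\sigma(H)\le N2^\alpha$. This is polynomial by (b) and (c), and (a) allows us to apply Corollary 1. ∎

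## 4 Polynomial solvability of special case C2

Let $G=(V,E)$ be a graph, let $E$ be the disjoint union of $E^+$ and $E^-$, and put $G^\pm=(V,E^\pm)$. Case C2 concerns the matrices with

$$\begin{aligned}a_{ii}+a_{jj}+2a_{ij}&<0\qquad\text{for all }\{i,j\}\in E^+,\\ a_{ii}+a_{jj}-2a_{ij}&<0\qquad\text{for all }\{i,j\}\in E^-.\end{aligned} \tag{3}$$

We write $G^-[S]$ for the subgraph of $G^-$ induced by $S$. An *extension* of an orientation of $G^-[S]$ is a total order on $S$ in which every arc points forward. These are the total orders that extend the partial order induced by the orientation.

**Theorem 2** *Suppose that, for some $N$ and $L$ bounded by polynomials in $n$,*

*(a) $G^+$ has at most $N$ maximal stable sets, and*

*(b) for each maximal stable set $S$ of $G^+$, every orientation of $G^-[S]$ has at most $L$ extensions.*

*Then the instances of the CR-QP01 that satisfy (3) can be solved in polynomial time.*

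**Proof.** Let $e_i$ denote the $i$-th unit vector. By (3), each edge $\{i,j\}$ of $G$ is the support of a concave move, namely $e_i+e_j$ or $e_i-e_j$. (If loops are allowed, (3) forces a loop at $i$ to lie in $E^+$, and then $e_i$ is concave.) By Corollary 1 with $p=2$, it suffices to show that $G$ has polynomially many stable sets.

Fix a maximal stable set $S$ of $G^+$. Choose a maximal family of disjoint pairs of nonadjacent vertices of $G^-[S]$, and let $q$ be the number of pairs. Order $S$ so that the two vertices of each pair are consecutive, and orient all edges of $G^-[S]$ forward. Swapping the vertices within any selection of the pairs leaves every arc pointing forward. The orientation thus has at least $2^q$ extensions, so $2^q\le L$.

By maximality, the unpaired vertices of $S$ are pairwise adjacent. A stable set of $G$ contained in $S$ therefore consists of some of the $2q$ paired vertices and at most one other vertex. There are at most $4^q(n+1)\le L^2(n+1)$ such sets. Every stable set of $G$ lies in a maximal stable set of $G^+$, and hence

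$$\sigma(G)\le NL^2(n+1). \qquad ∎$$

## 5 Comparison with the proof of Çela, Klinz and Meyer

The proof in [5] associates a polyhedron of constant dimension with each local minimum. It then carries out three tasks.

1. It constructs a set of points meeting all these polyhedra, using a tree of linearly independent constraints. An optional faster variant uses symbolic perturbation.
2. It recovers the 0-1 vectors that belong to each point. This takes separate algorithms for C1 and C2, both of which call procedures from the literature for listing stable sets. Case C2 also requires contracting tied vertices and listing the solutions of order constraints.
3. It lists the vectors that have no neighbors, again by a separate argument for each class.

An algorithm for hyperplane arrangements, as used in [4, 6, 10], could take over the first task, but the 0-1 vectors would still have to be recovered from its cells. The present proof has none of the three tasks. The equation $Av=0$ in Lemma 1 eliminates the unknown vector $Ax$, so there is no space to search and no degeneracy to resolve. Stable sets and total orders are counted in the analysis but never computed. The gain is in simplicity, and we do not claim a better running time.

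The theorems are not special cases of the result in [4] on matrices with few positive diagonal entries. For example, the matrix with $a_{ij}=1-3(i-j)^2$ has rank at most 3, and all its diagonal entries are positive. It satisfies $a_{ii}+a_{jj}+2a_{ij}=4-6(i-j)^2<0$ for $i\ne j$. It therefore belongs to both classes, with $H$ and $G^+$ equal to the complete graph.

## 6 Conclusions

We have derived the polynomial solvability of C1 and C2 from Proposition 1. This proposition also gives a partial answer to the closing question of [5], which asks for conditions on a family of pairs $(F_1,F_2)$ of subsets of $V$ under which the inequalities

$$\sum_{i,j\in F_1}a_{ij}+\sum_{i,j\in F_2}a_{ij}-2\sum_{i\in F_1}\sum_{j\in F_2}a_{ij}<0$$

make the CR-QP01 polynomially solvable. Each inequality says that the difference of the incidence vectors of $F_1$ and $F_2$ is a concave move, with support $F_1\triangle F_2$. If the family is listed in the input, it is therefore sufficient that the hypergraph with edges $F_1\triangle F_2$ has polynomially many stable sets. No bound on the edge size is needed. We leave open an exact characterization of the polynomially solvable families.
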